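# Sharp Approximation Bounds for Sequential Convexification in Monotone Reverse Convex Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas, Tama and Tind characterized when every step of sequential convexification produces the convex hull of the constraints imposed so far. We determine how much can be lost when their condition fails, for *monotone* programs: minimize $\sum_i x_i^p$ over $\mathbb R^n_+$ subject to $m$ constraints $g_j(x)\ge0$, with each $g_j$ convex and nondecreasing. The procedure is started from the epigraph of the objective.

For $p>1$, one pass through the constraints, in any order, yields at least the fraction $(1-1/p)^p$ of the optimum, whatever $m$ and $n$ may be. We construct programs showing that no choice of order improves this constant. We also find the exact constant for $k$ passes in the worst order. For $p=1$, the largest factor lost by one pass in the worst order is $(1+o(1))\ln n$ in terms of the dimension, and $\Theta(\log^2m)$ in terms of the number of constraints.

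## 0. Introduction

Sequential convexification, introduced by Balas [1979], treats a system of nonconvex constraints one member at a time. At each step the current convex set is intersected with the next constraint, and the result is replaced by its convex hull. We call a run through all the constraints a *pass*. For facial disjunctive programs, one pass produces the convex hull of the feasible set.

Balas, Tama and Tind [1986] carried the procedure over to reverse convex constraints $g_j(x)\ge0$, with $g_j$ convex. They proved that all its steps are exact if and only if their Constraint Boundary Condition holds at each step. They also noted two drawbacks of the condition. It refers to intermediate nonconvex sets, and it depends on the ordering, so that its failure for one ordering leaves all the others to be examined.

What is the procedure worth when the condition fails? Its output is still a relaxation. One may hope that, on some class recognizable in advance, this relaxation is provably strong, and that a well chosen ordering makes it stronger still.

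We settle these questions for one pass on the programs

$$\min\Big\{\sum_{i=1}^n x_i^p \;\Big|\; x\ge0,\ g_j(x)\ge0,\ j=1,\dots,m\Big\},$$

where $p>1$ and every $g_j$ is convex and nondecreasing. The class contains all disjunctions of linear covering inequalities. In particular it contains the *bound disjunctions* $\bigvee_{i\in I}(x_i\ge a_i)$, which arise, for instance, when each client must be within range of one of several transmitters. One pass always yields the fraction $(1-1/p)^p$ of the optimum, which is one quarter in the quadratic case. Our main example shows that this constant is best possible **even if the best of the $m!$ orderings is used**.

For $k$ passes the guaranteed fraction is $s_k^p$, where

$$s_0=0,\qquad s_k=\frac{p-1+s_{k-1}^p}{p}. \tag{0.1}$$

This constant is exact for the worst ordering. For the best orderings we show that the worst relative error still has the same order, $1/k$.

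When $p=1$ the question becomes how much the output must be dilated to fit inside the closed convex hull. For one pass in the worst ordering, the answer is $(1+o(1))\ln n$ as a function of $n$ and $\Theta(\log^2m)$ as a function of $m$. The second bound depends on reverse convexity: for general monotone sets the loss can be linear in $m$. For bound disjunctions the answer is $(1+o(1))\ln m$, for the best ordering as well as the worst. All these statements concern the strength of the relaxation, and we make no claim about the cost of computing it.

Work on the nonfacial case has mostly sought convergence in the limit, as in Owen and Mehrotra [2001] and Rahimian and Mehrotra [2021], or has restored faciality with additional variables, as in Aprile, Conforti and Di Summa [2021]. Tawarmalani, Richard and Chung [2008] convexify individual nonlinear covering constraints. Fiorini, Huynh and Weltge [2017] analyze an iterated disjunctive procedure for 0-1 sets, including covering problems. Measuring a relaxation by a dilation factor follows Goemans [1995]. We know of no earlier constant-factor guarantee for a pass on a class where the procedure is inexact.

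Several of our tools come from probability. Iterated convex hulls were described by martingales, in another setting, by Aumann and Hart [1986]. The number $(1-1/p)^{-p}$ is the constant of the maximal inequality of Doob [1953], which we use in the refined form of Acciaio et al. [2013]. That inequality is known to be sharp (Dubins and Gilat [1978]), but this does not give our examples. Its extremal martingales must meet low thresholds before high ones, whereas the user of the procedure chooses the ordering. Moreover, an example must make *every* feasible point expensive, and a large expected maximum does not ensure this.

Section 1 expresses the value of the procedure through martingales. Section 2 derives the guarantees. Section 3 shows that they are sharp for unfavorable orderings, and Section 4 gives the examples on which every ordering is unfavorable.

## 1. A Martingale Relation

Which points survive a given sequence of steps? Fix $p\ge1$ and put

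$$f(x)=\sum_{i=1}^n x_i^p,\qquad F_1=\{(x,z)\mid x\in\mathbb R^n_+,\ z\ge f(x)\}.$$

Positive weights in $f$ can be absorbed by scaling the variables.

A nonempty closed set $S_j\subseteq\mathbb R^n_+$ is *monotone* if $x\in S_j$ and $y\ge x$ imply $y\in S_j$. It is *monotone reverse convex* if, moreover, $S_j=\{x\ge0\mid g_j(x)\ge0\}$ for a convex nondecreasing $g_j:\mathbb R^n\to\mathbb R$. A bound disjunction is of this kind, with $g_j(x)=\max_{i\in I}(x_i-a_i)$. We write

$$S=\bigcap_{j=1}^mS_j,\qquad v^*=\min\{f(x)\mid x\in S\}.$$

To *impose* $S_j$ is to replace the current set $K$ by $\operatorname{conv}\{(x,z)\in K\mid x\in S_j\}$. The procedure starts from $F_1$, and its *value* $v$ is the infimum of $z$ over the final set. Clearly $v\le v^*$. When several passes are made, each may have its own ordering.

It is convenient to number the steps backward. Let the sets be imposed in the sequence $T_N,T_{N-1},\dots,T_1$, each $T_t$ being one of the $S_j$. Call a martingale $X_1,\dots,X_N$, on a finite filtered probability space, **admissible** if $X_t\in T_t$ for every $t$ and every outcome. Thus the martingale meets the constraints in the reverse of the order in which they are imposed.

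**Theorem 1.1.** *For arbitrary sets $T_t\subseteq\mathbb R^n_+$,*

$$v=\inf\{\,\mathbb E f(X_N)\mid X_1,\dots,X_N\text{ admissible}\,\}. \tag{1.1}$$

**Proof.** We show by induction on $N$ that the final set $K$ consists of the points $(\mathbb EX_1,z)$ with $X$ admissible and $z\ge\mathbb Ef(X_N)$. For $N=1$ this is the definition of the convex hull. For $N>1$, let $K'$ be the set produced by $T_N,\dots,T_2$.

A point of $K$ is a finite convex combination $\sum_a\lambda_a(x^a,z^a)$ with $(x^a,z^a)\in K'$ and $x^a\in T_1$. Choose $a$ with probability $\lambda_a$, put $X_1=x^a$, and continue with a martingale $X_2,\dots,X_N$ that represents $(x^a,z^a)$. The result is admissible and represents the given point.

Conversely, let $X$ be admissible and $\varepsilon\ge0$. For each atom $A$ of the first $\sigma$-field, the induction hypothesis gives $(X_1(A),\,\mathbb E[f(X_N)\mid A]+\varepsilon)\in K'$. Since $X_1(A)\in T_1$, the average of these points lies in $K$. $\square$

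Monotonicity enters through the following observation, which we call the **Maximum Property**.

(1.2) *If the $S_j$ are monotone, then the coordinatewise maximum of an admissible martingale over the steps of any one pass belongs to $S$, for every outcome.*

Indeed, this maximum dominates a point of each $S_j$.

Two small examples show that the guarantees of the next section need both monotonicity and sequential treatment of the constraints.

First, let $n=1$ and impose the nonmonotone constraints $x\le j-2\ \vee\ x\ge j$ in the order $j=m,\dots,1$. Then $v^*=m^p$. The martingale that is absorbed at $0$, and equals $t$ at time $t$ with probability $1/t$, is admissible. Hence $v\le v^*/m$.

Second, let $n=2h$ and take the constraints $\bigvee_{i\in I}(x_i\ge h)$ for all $I$ with $|I|=h$. A feasible point has more than $h$ coordinates of size at least $h$, so $v^*>h^{p+1}$. Fix $I$ and average, over $i\in I$, the vectors equal to $h$ at $i$, to $0$ on the rest of $I$, and to $1$ outside $I$. This shows that the point $x=(1,\dots,1)$, $z=h^p+h$ survives the imposition on $F_1$ of any single constraint. Convexifying the constraints separately and intersecting the results therefore loses a factor of at least $n/4$.

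## 2. The Guarantees for Sequential Convexification

We begin with $p>1$. The numbers $s_k$ of (0.1) increase to $1$, the only fixed point of the recursion in $[0,1]$.

**Theorem 2.1.** *Let $p>1$ and let $S_1,\dots,S_m$ be monotone. After $k$ passes, in any orderings,*

$$v\ge s_k^p\,v^*.$$

*In particular, one pass gives $v\ge(1-1/p)^pv^*$.*

For $p=2$ the first three fractions are $1/4$, $25/64$ and $(89/128)^2$. In general $e_k=1-s_k$ satisfies $e_{k+1}=e_k-\frac{p-1}{2}e_k^2+O(e_k^3)$, whence

$$1-s_k^p\sim\frac{2p}{(p-1)k}\qquad(k\to\infty). \tag{2.1}$$

The proof rests on the vector form of Theorem 3.1 of Acciaio et al. [2013], whose short proof we include. Write $\|X\|=(\mathbb Ef(X))^{1/p}$.

**Lemma 2.2.** *Let $p>1$, and let $X_0,\dots,X_m$ be a martingale in $\mathbb R^n_+$ with coordinatewise maximum $M$. Then*

$$(p-1)\|M\|^p+\|X_0\|^p\le p\,\|M\|^{p-1}\|X_m\|.$$

**Proof.** Consider a single coordinate, with running maximum $M_t$. We have

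$$(p-1)(M_t^p-M_{t-1}^p)\le pX_t\,(M_t^{p-1}-M_{t-1}^{p-1}).$$

Indeed, either both sides vanish, or $X_t=M_t$ and the inequality is Young's inequality $pM_tM_{t-1}^{p-1}\le M_t^p+(p-1)M_{t-1}^p$. On taking expectations we may replace $X_t$ by $X_m$. Summing over $t$ and using $\mathbb E[X_mX_0^{p-1}]=\mathbb EX_0^p$, we get

$$(p-1)\,\mathbb EM_m^p+\mathbb EX_0^p\le p\,\mathbb E[X_mM_m^{p-1}].$$

Now sum over the coordinates and apply Hölder's inequality. $\square$

**Proof of Theorem 2.1.** We may assume $v^*>0$, and by scaling $v^*=1$. Let $X_1,\dots,X_{km}$ be admissible and put $X_0=\mathbb EX_1$. We show by induction that $\|X_{rm}\|\ge s_r$, the case $r=0$ being trivial.

Let $M$ be the coordinatewise maximum of $X_{(r-1)m},\dots,X_{rm}$, and let $\mu=\|M\|$. By (1.2), $\mu\ge1$. Lemma 2.2 and the induction hypothesis give

$$\|X_{rm}\|\ge\frac{(p-1)\mu+s_{r-1}^p\,\mu^{1-p}}{p}.$$

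The right side is nondecreasing for $\mu\ge s_{r-1}$, and it equals $s_r$ at $\mu=1$. This completes the induction, and (1.1) gives the theorem. $\square$

For a linear objective the loss is logarithmic. For $\nu\ge1$, let $\rho(\nu)$ be the root $\rho\ge1$ of $\rho-\ln\rho=1+\ln\nu$. Then $\rho(\nu)=\ln\nu+\ln\ln\nu+O(1)$ as $\nu\to\infty$.

**Theorem 2.3.** *Let $p=1$. After one pass, in any ordering, $v^*\le\beta v$, where one may take*

*(a) $\beta=\rho(n)$ if the $S_j$ are monotone;*

*(b) $\beta=\rho(m)$ if they are bound disjunctions;*

*(c) $\beta=1+2(\ln m)(1+\ln 2m)$ if they are monotone reverse convex.*

**Proof.** Let $X$ be admissible, $x=\mathbb EX_1$ and $V=\sum_ix_i=\mathbb Ef(X_m)$. We must show that $v^*\le\beta V$. If $V=0$, then every $X_t$ vanishes and $v^*=0$. So assume $0<V<v^*$.

(a), (b). Let $M$ be the coordinatewise maximum of $X$, and put $Y_i=\min(M_i,v^*)$. Let $\nu=n$ in case (a) and $\nu=m$ in case (b). For each outcome there is a set $I$ of at most $\nu$ indices such that $M$ remains feasible when its coordinates outside $I$ are set to zero. In case (b), take one satisfied term from each disjunction. It follows that $\sum_{i\in I}Y_i\ge v^*$. With $\theta=V/\nu$, this gives

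$$v^*\le\nu\theta+\sum_{i=1}^n(Y_i-\theta)^+.$$

By Doob's weak inequality, $\Pr(M_i\ge a)\le x_i/a$. Integrating over $\theta\le a\le v^*$ gives $\mathbb E(Y_i-\theta)^+\le x_i\ln(v^*/\theta)$. Hence $v^*/V\le1+\ln(\nu v^*/V)$, that is, $v^*/V\le\rho(\nu)$.

(c). We apply randomized rounding (Raghavan and Thompson [1987]) to intersection cuts (Balas [1971]). Constraints with $0\in S_j$ hold on the whole orthant and can be ignored. For the others, let $a_{ij}\in(0,\infty]$ be the least $a$ with $ae_i\in S_j$, where $e_i$ is the $i$-th unit vector.

If $y\ge0$ and $\sum_iy_i/a_{ij}<1$, then $y$ is a convex combination of $0$ and of points $b_ie_i$ with $0<b_i<a_{ij}$, so $g_j(y)<0$. Since $x\in\operatorname{conv}S_j$, we conclude that $\sum_ix_i/a_{ij}\ge1$. Consequently

$$\alpha_j:=\min_ia_{ij}\le V,\qquad\sum_{i:\,a_{ij}\le2V}\frac{x_i}{a_{ij}}\ge\frac12 .$$

Put $\lambda=2\ln m$. Take independent random variables $Z_i$ with values in $\{0\}\cup[V/m,2V]$ such that

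$$\Pr(Z_i\ge a)=\min(1,\lambda x_i/a)\qquad(V/m\le a\le2V).$$

Then $\mathbb EZ_i\le\lambda x_i(1+\ln2m)$. If $\alpha_j\ge V/m$, the probability that $Z\notin S_j$ is at most $e^{-\lambda/2}=1/m$.

Repair each violated constraint $j$ by adding $\alpha_j$ to a coordinate $i$ with $a_{ij}=\alpha_j$. Whether or not $\alpha_j\ge V/m$, the expected cost of this repair is at most $V/m$. We obtain a feasible point of expected cost at most $\lambda V(1+\ln2m)+V$. $\square$

**Corollary 2.4.** *Let $P$ be the set obtained from $\mathbb R^n_+$ by one pass, with no objective variable. Under the respective hypotheses of Theorem 2.3,*

$$\operatorname{conv}S\subseteq P\qquad\text{and}\qquad\beta P\subseteq\operatorname{cl}\operatorname{conv}S.$$

**Proof.** The first inclusion is clear. Suppose that $x\in P$ and $\beta x\notin\operatorname{cl}\operatorname{conv}S$. Since $S$ is monotone, some $c\ge0$ satisfies $\beta cx<\inf_{y\in S}cy$. After a small perturbation $c>0$, and after scaling the variables $c=(1,\dots,1)$. For $p=1$ the pass started from $F_1$ produces $\{(y,z)\mid y\in P,\ z\ge cy\}$. Hence $\beta v<v^*$, contrary to Theorem 2.3. $\square$

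## 3. Some Extremal Cases

In this section we choose the ordering along with the program. Write $H_\ell=1+\frac12+\dots+\frac1\ell$.

For $\ell\le n$, the *rank system* consists of the bound disjunctions

$$\bigvee_{i\in I}\big(x_i\ge r^{-1/p}\big),\qquad I\subseteq\{1,\dots,n\},\quad|I|=n-r+1,\quad r=1,\dots,\ell. \tag{3.1}$$

The constraints of rank $r$ together say that the $r$-th largest coordinate is at least $r^{-1/p}$. Hence $v^*=H_\ell$. These thresholds form the classical near-extremal sequence for Hardy's inequality (Hardy, Littlewood and Pólya [1952]).

**Theorem 3.1.** *Let every pass impose (3.1) in order of increasing rank.*

*(a) If $p=1$ and $\ell=n$, then one pass gives $v\le v^*/H_n$.*

*(b) If $p>1$, $c=\lceil s_1^{-p}\rceil$ and $n=c^{k-1}\ell$, then $k$ passes give $v\le(s_k^p+o(1))\,v^*$ as $\ell\to\infty$, with $p$ and $k$ fixed.*

Thus every constant in Theorem 2.1 is exact, and Theorem 2.3(a) is asymptotically exact.

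Fix a number $z$. Call a vector $w$ *retained* if the current set contains $(w',z)$ for every rearrangement $w'$ of $w$. We use two evident rules.

(i) A convex combination of rearrangements of a retained vector is retained.

(ii) A retained vector with $r$ coordinates of size at least $r^{-1/p}$ is still retained after the constraints of rank $r$ have been imposed.

Rule (i) is applied through the theorem of Rado [1952]: if $a$ and $b$ are nonincreasing vectors with equal sums, and no partial sum of $b$ exceeds the corresponding partial sum of $a$, then $b$ is a convex combination of rearrangements of $a$.

For $p>1$, put $q=p/(p-1)$ and $\Phi_i(u)=qs_iu^{1/q}$. Say that $w$ has *profile* $(i,b)$ if $w_a=\Phi_i(a)-\Phi_i(a-1)$ for $a=1,\dots,b$.

**Lemma 3.2.** *Let $p>1$, $i\ge1$, $\theta=s_{i-1}^p$ and $\ell\le b\le n$. If a vector $w$ with profile $(i,b)$ is retained before a pass in order of increasing rank, then a vector with profile $(i-1,\lfloor\theta b\rfloor)$ is retained after it.*

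**Proof.** Put $\Psi_0=\Phi_i$, and for real $r>0$ define

$$\Psi_r(u)=\begin{cases}\Phi_{i-1}(u),&0\le u\le\theta r,\\[2pt] \dfrac{\theta}{p-1}\,r^{1/q}+u\,r^{-1/p},&\theta r\le u\le r,\\[6pt] \Phi_i(u),&u\ge r.\end{cases}$$

The first two expressions both equal $q\theta r^{1/q}$ at $u=\theta r$. The last two agree at $u=r$, because (0.1) says that $qs_i=1+\theta/(p-1)$. The slope is at least $r^{-1/p}$ on the first piece, equal to $r^{-1/p}$ on the second, and smaller on the third. Hence $\Psi_r$ is concave, with $\Psi_r(0)=0$.

For fixed $u$, the value $\Psi_r(u)$ is continuous in $r$. Only the middle expression depends on $r$, and its derivative in $r$ is $p^{-1}r^{-1-1/p}(\theta r-u)\le0$. So $\Psi_r(u)$ is nonincreasing in $r$.

For $r=0,\dots,b$, obtain $w^r$ from $w$ by replacing coordinate $a$ with $\Psi_r(a)-\Psi_r(a-1)$, for $a=1,\dots,b$. Then $w^0=w$. The first $b$ coordinates of $w^r$ are nonincreasing, their sum is $\Phi_i(b)$, and their partial sums do not increase with $r$. By Rado's theorem, $w^r$ is a convex combination of rearrangements of $w^{r-1}$. Also, the first $r$ coordinates of $w^r$ are at least $r^{-1/p}$.

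By (i) and (ii), $w^r$ is retained after rank $r$, for $r=1,\dots,\ell$. By (i) again, $w^b$ is retained at the end of the pass, and it has the required profile. $\square$

**Proof of Theorem 3.1.** (a) Take $z=1$. Let $w^r$ have $r$ coordinates equal to $1/r$ and the others zero. Initially $w^1$ is retained, and by (i) and (ii) $w^r$ is retained after rank $r$. Hence $v\le1$.

(b) Start with the vector $w$ of profile $(k,n)$ and with $z=f(w)$. For $i\ge2$ we have $s_{i-1}^p\ge1/c$. By Lemma 3.2, a vector with profile $(k-t,\,c^{k-1-t}\ell)$ is retained after $t\le k-1$ passes. One more application shows that some vector is retained after pass $k$. Therefore $v\le f(w)$.

Now $w_1=qs_k$, and $w_a\le s_k(a-1)^{-1/p}$ for $a\ge2$. Hence

$$v\le s_k^p\,(q^p+H_n)\le s_k^p\big(H_\ell+q^p+(k-1)\ln c\big),$$

while $v^*=H_\ell\to\infty$. $\square$

The same argument shows that Theorem 2.3(c) needs reverse convexity. Let $p=1$ and $n=2^{m-1}$. For $r=1,2,4,\dots,n$, treat the condition "at least $r$ coordinates are at least $1/r$" as a single monotone constraint. Then $v\le1$, while $v^*=(m+1)/2$.

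Next we show that the second logarithm in Theorem 2.3(c) is necessary once the terms of a disjunction may involve several variables. The proof of that bound used only one intersection cut per constraint. So, as a function of $m$, the worst case of a full pass is of the same order as that of these $m$ cuts.

**Theorem 3.3.** *Let $p=1$. For every $d\ge1$ there is a system of $m\le d\,4^d$ disjunctions of linear covering inequalities, and an ordering, for which one pass gives $v\le6v^*/d^2$, with $v^*>0$.*

**Proof.** We combine a knockout tournament with the standard set covering example on $\mathbb F_2^d$ (see Vazirani [2001], Chapter 13).

*The program.* The variables are indexed by the tuples $\omega=(a,u_1,\dots,u_{d^2})$, with $a\in\{1,\dots,2^d\}$ and $u_t\in\mathbb F_2^d$. For a set $B$ of tuples, write $x(B)=\sum_{\omega\in B}x_\omega$.

A *cell of depth* $t$, for $0\le t\le d^2$, is the set of tuples with prescribed $a,u_1,\dots,u_t$. Its *children* are the cells of depth $t+1$ that it contains. The *blocks of height* $h$ are the $2^{d-h}$ consecutive intervals of length $2^h$ that partition $\{1,\dots,2^d\}$. A cell lies *over* a block if the block contains its entry $a$.

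Put $h(t)=\lceil t/d\rceil$ and $\tau_t=2^{h(t)-1}$. For each $t=1,\dots,d^2$, each block $D$ of height $h(t)$, and each nonzero $\xi\in\mathbb F_2^d$, take the constraint

$$\bigvee_B\Big(x\big(\{\omega\in B\mid\xi\cdot u_t=1\}\big)\ge\tau_t\Big), \tag{3.2}$$

where $B$ ranges over the cells of depth $t-1$ over $D$. There are $d(2^d-1)^2$ constraints. Impose them in order of decreasing $t$.

*The value of the pass.* The winner of a block of height $0$ is its only element. The winner of a higher block is chosen from the winners of its two halves by an independent fair coin. Independently, choose $u_1,\dots,u_{d^2}$ uniformly at random.

For each block of height $h(t)$, let the vector $Y_t$ spread mass $2^{h(t)}$ evenly over the cell determined by the winner of the block and by $u_1,\dots,u_{t-1}$. Then $(Y_t)$ is a martingale, the information at time $t$ being $u_1,\dots,u_{t-1}$ and the coins up to height $h(t)$. Exactly half of $\mathbb F_2^d$ satisfies $\xi\cdot u=1$, so $Y_t$ satisfies all constraints (3.2) with index $t$. Repeating $Y_t$ once for each of them gives an admissible martingale. Its total mass is $2^d$, so $v\le2^d$.

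*The optimum.* Let $x$ be feasible, with total mass $V$. Call a cell $B$ of depth $t$ *heavy* if $x(B)\ge\tau_t$, and *light* otherwise. Since $\tau_t$ is nondecreasing, the children of a light cell are light. Call a pair $(t,D)$ *rich* if at least $d$ heavy cells of depth $t$ lie over $D$.

Suppose that $(t,D)$ is not rich. Then some $\xi\ne0$ is orthogonal to the entries $u_t$ of all heavy cells of depth $t$ over $D$. By (3.2), some cell $B$ of depth $t-1$ over $D$ has mass at least $\tau_t$ in its light children. In particular $B$ is heavy. A given tuple lies in a light child of a heavy cell at no more than one depth $t$, and for that $t$ it lies over only one block. Therefore

$$\sum_{(t,D)\text{ not rich}}\tau_t\le V. \tag{3.3}$$

Let $N_t$ be the number of heavy cells of depth $t$. For each $t$, at most $N_t/d$ pairs $(t,D)$ are rich. For $h=1,\dots,d$, choose $t_h$ to maximize $N_t$ among the $d$ depths with $h(t)=h$. Then

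$$\sum_{(t,D)\text{ rich}}\tau_t\le\sum_{h=1}^d2^{h-1}N_{t_h}\le2V. \tag{3.4}$$

To see the last inequality, consider the family of heavy cells of depths $t_1,\dots,t_d$, and give those of depth $t_h$ the weight $2^{h-1}$. Charge each member to an inclusion-minimal member contained in it. A minimal member $B$ of depth $t_h$ is charged at most $1+2+\dots+2^{h-1}<2x(B)$, and the minimal members are disjoint.

The sum of $\tau_t$ over all pairs $(t,D)$ is $d^2\,2^{d-1}$. Adding (3.3) and (3.4) gives $V\ge d^2\,2^d/6$. $\square$

## 4. Examples That Defeat Every Ordering

The orderings of Section 3 were chosen to be bad, and one might expect a better choice to give a better constant. The following program rules this out for one pass.

**Example.** Take one variable $x_\sigma$ for each permutation $\sigma$ of $\{1,\dots,m\}$, and the $m$ bound disjunctions

$$\bigvee_\sigma\big(x_\sigma\ge\sigma(j)^{1/p}\big),\qquad j=1,\dots,m. \tag{4.1}$$

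In words, each variable has its own list of the constraints, and it can satisfy the first $r$ on its list at cost $r$.

**Theorem 4.1.** *The program (4.1) has $v^*=m$. For every ordering, one pass gives*

$$v\le\Big(\big(1-\tfrac1p\big)^p+\frac4{H_m}\Big)v^*\quad\text{if }p>1,\qquad\qquad v\le\frac{1+o(1)}{\ln m}\,v^*\quad\text{if }p=1.$$

Hence neither the one-pass constant of Theorem 2.1 nor the leading term of Theorem 2.3(b) can be improved by selecting the ordering.

**Proof.** A variable with value $\xi$ satisfies its term in at most $\xi^p$ of the constraints, so $v^*\ge m$. A single variable with value $m^{1/p}$ attains this bound.

Relabeling the constraints merely permutes the variables. We may therefore assume that the constraints are imposed in the order $m,\dots,1$, so that an admissible martingale must satisfy constraint $t$ at time $t$. For $s=1,\dots,m$, let $\sigma_s$ be the cyclic shift with $\sigma_s(t)=t-s+1$ for $t\ge s$. All other variables will be zero.

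Put $\gamma=(1-1/p)^p$ and

$$\delta_r=(r+1)\,r^{1/p}-r\,(r+1)^{1/p}\ge0.$$

Then

$$r^{1/p}=\frac r{r+1}\,(r+1)^{1/p}+\frac1{r+1}\,\delta_r. \tag{4.2}$$

This identity lets a variable either rise to its next threshold or fall to about $1-1/p$ times its present value. It is a discrete form of the stopping rule of Azéma and Yor [1979]. Whenever a variable falls, we let a new one take over.

*The martingale.* Define a Markov chain by $A_1=1$ and, given $A_t=r$,

$$A_{t+1}=\begin{cases}r+1&\text{with probability }r/(r+1),\\ 1&\text{with probability }1/(r+1).\end{cases}$$

The times $1,\dots,m$ split into *runs*, the maximal intervals on which $A$ takes the successive values $1,2,3,\dots$. Define a random vector $W\ge0$ by

$$W_{\sigma_s}=\begin{cases}0&\text{if no run begins at }s,\\ \delta_r&\text{if a run of length }r\text{ begins at }s\text{ and ends before }m,\\ r^{1/p}&\text{if a run of length }r\text{ begins at }s\text{ and ends at }m.\end{cases}$$

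Let $X_t=\mathbb E[W\mid A_1,\dots,A_t]$. If $A_t=r$, then coordinate $\sigma_{t-r+1}$ of $X_t$ equals $r^{1/p}$. This holds for $t=m$ by definition, and for smaller $t$ by backward induction using (4.2). Since $\sigma_{t-r+1}(t)=r$, the point $X_t$ satisfies constraint $t$. Thus $X$ is admissible and $v\le\mathbb Ef(W)$.

*The cost of a run.* We have $(1+1/r)^{1/p}-1\ge p^{-1}\ln(1+1/r)\ge1/(p(r+1))$, and so

$$\frac{\delta_r}{r^{1/p}}=1-r\Big(\big(1+\tfrac1r\big)^{1/p}-1\Big)\le1-\frac1p+\frac1{p(r+1)}\le1.$$

The function $u^p$ has slope at most $p$ on $[0,1]$. Hence $\delta_r^p\le\gamma r+1$. If $Q$ is the number of runs, it follows that

$$f(W)\le\gamma m+Q+A_m. \tag{4.3}$$

For $p=1$ we have $\delta_r=0$, and then $f(W)=A_m$.

*The number of runs.* Let $\pi_s=\Pr(A_s=1)$. For $s\le t$, the event $A_t=t-s+1$ has probability $\pi_s/(t-s+1)$. Therefore

$$\mathbb EA_m=\sum_{s=1}^m\pi_s=\mathbb EQ,\qquad\qquad\sum_{s=1}^t\frac{\pi_s}{t-s+1}=1\quad\text{for all }t\ge1,$$

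where the chain is continued beyond time $m$. Sum the last identity over $t=1,\dots,m+b-1$. Each $\pi_s$ with $s\le m$ receives a coefficient of at least $H_b$, so

$$\mathbb EQ\le\frac{m+b-1}{H_b}\qquad(b\ge1).$$

For $p>1$, take $b=m$ and use (4.3). For $p=1$, take $b=\lceil m/\ln m\rceil$. $\square$

With several passes, the ordering may also be changed from one pass to the next. Our last example shows that this cannot improve the order of the error in (2.1), even in the plane.

**Theorem 4.2.** *For every $p>1$ there is $c_p>0$ with the following property. For each $k\ge1$, some program with two variables, two-term bound disjunctions and $v^*>0$ has $v\le(1-c_p/k)\,v^*$ after $k$ passes, whatever their orderings.*

**Proof.** Choose $C$ such that $(1+u)^p+(1-u)^p\le2+Cu^2$ for $|u|\le1$. Choose an integer $L\ge6C/p$ so large that $(2R)^p\ge2(R+\frac12)^p$ for all $R\ge L$. Put $R=Lk$ and take the constraints

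$$x_1\ge j+1\ \vee\ x_2\ge2R-j+1,\qquad j=1,\dots,2R-1.$$

For $0\le i\le2R$, the point $y^i=(i,2R-i)$ violates constraint $j$ exactly when $i=j$.

Rounding down preserves feasibility, so some optimal point is integral. It is not dominated by any of $y^1,\dots,y^{2R-1}$. Hence either one of its coordinates is at least $2R$, or their sum is at least $2R+1$. In both cases

$$v^*\ge2\big(R+\tfrac12\big)^p\ge2R^p+pR^{p-1}.$$

Start a martingale at $y^R$. When it meets constraint $j$ while at $y^j$, let it move to $y^{j-1}$ or $y^{j+1}$ by a fair coin. Otherwise let it stay where it is. This martingale is admissible.

Within one pass, a move that reverses the preceding move returns to a point whose constraint has already been met, and so it is the last move of that pass. The probability of at least $a\ge2$ moves in a pass is therefore at most $2^{2-a}$, and the expected number of moves per pass is at most $3$. The final index $i$ thus satisfies $\mathbb E(i-R)^2\le3k$, and

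$$v\le2R^p+3kCR^{p-2}\le2R^p+\tfrac p2R^{p-1}.$$

Consequently $v/v^*\le1-p/(4R+2p)$, and we may take $c_p=p/(4L+2p)$. $\square$

Two questions about the best ordering remain open. For $p>1$ and $k\ge2$, we have found the order of the worst error but not its exact value, which may be smaller than $1-s_k^p$. For $p=1$ and general monotone reverse convex constraints, the worst loss of one pass in the best ordering lies between $(1-o(1))\ln m$ and $O(\log^2m)$.
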